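\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qset}{\mathcal Q}
\newcommand{\states}{\mathcal X}
\newcommand{\low}[1]{\underline{#1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Smoothed complexity of computing bounds for imprecise continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smoothed complexity of imprecise Markov chains}
\institute{}
\maketitle

\begin{abstract}
Lower expectations of an imprecise continuous-time Markov chain solve a backward equation whose right-hand side is a linear program. While the solution stays in one normal cone of the set of rate matrices, it is given by a matrix exponential. Methods built on this fact are fast in experiments, because the solution rarely changes cones. In the worst case, however, it changes cones exponentially often in unit time.

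We prove that such inputs are rare. Take any model given by linear assessments, with $n$ states and assessments in total, and perturb the assessed bounds and the gamble by uniform noise of size $\sigma$. With probability $1-\delta$, the exact solution on a normalized horizon $T$ is a product of $\mathrm{poly}(n,e^T,1/\sigma,1/\delta)$ matrix exponentials. It can then be computed with certified error $\varepsilon$ at a cost polynomial in these quantities and in $\log(1/\varepsilon)$. The exponential dependence on $T$ is unavoidable. For interval rate matrices, and more generally for models with few edge directions, it suffices to perturb the gamble. For that larger class we determine the expected number of steps up to a constant in the exponent.

\keywords{Imprecise Markov chain in continuous time \and Normal cone \and Smoothed analysis \and Markov decision process.}
\end{abstract}

\section{Introduction}
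An imprecise continuous-time Markov chain is specified by a convex set $\qset$ of transition rate matrices \cite{krak,skulj15}. Most inferences in this model require the solution $h_t$ of the imprecise Kolmogorov backward equation $\dot h_t=\min_{Q\in\qset}Qh_t$ on an interval $[0,T]$. The same equation gives the value of a finite-horizon continuous-time Markov decision process. We measure time in units for which $\|\qset\|\leqslant1$.

For a precise chain, error $\varepsilon$ is reached at a cost polynomial in $\log(1/\varepsilon)$. The guarantees for imprecise chains are much weaker. Grid methods take $O(T^2/\varepsilon)$ steps \cite{erreygers,krak}. The method of order $r$ of Fearnley, Rabe, Schewe and Zhang \cite{fearnley} takes $O(T(T/\varepsilon)^{1/r})$ steps, but their bound on the work in a step is exponential in $r$.

\v{S}kulj \cite{skulj15,skulj20} proposed to follow the solution through the normal cones of $\qset$, using one matrix exponential in each cone. The value of this approach depends on the number $K$ of exponentials needed. It is small in his tests, and the same has been observed for decision processes \cite{buchholz,fearnley}. It is known to be finite \cite{miller,rabe}. We know of no published result that explains why it should be small when there are many states.

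This paper gives an explanation by smoothed analysis \cite{spielman}. We allow an arbitrary model with $m$ states and $N$ linear assessments, and put $n=m+N$. Only the assessed bounds and the initial gamble are perturbed, each within an interval of length $\sigma$. Our main result, Theorem~\ref{thm-main}, states that
\[
K=O\!\left(\frac{n^2m^8T^3e^{5T}}{\sigma^3\delta^3}\right)\quad\text{with probability at least }1-\delta .
\]
The rows of $\qset$ may have exponentially many vertices, and no condition number appears. We also give a version of the normal cone method whose cost is polynomial in $K$ (Theorem~\ref{thm-alg}). Thus, on horizons $T=O(\log n)$, typical imprecise chains can be solved at a cost polynomial in $n$ and $\log(1/\varepsilon)$, as precise chains can. If the edges of the rows have only $H$ directions, the model need not be perturbed at all. With $M=m+H$ and $D=T+\log(M/\sigma)$, the expectation of $K$ is then at most $\exp(O(\sqrt{D\log(MD)}))$ (Theorem~\ref{thm-few}).

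Two examples show that these growth rates are correct. In the first, $K=2^{\Omega(T)}$ for every outcome of a perturbation of inverse polynomial size. So logarithmic horizons are exactly those on which the smoothed number of steps is polynomial. The second example attains the bound of Theorem~\ref{thm-few} up to the constant in the exponent.

The closest earlier work concerns the shadow vertex simplex method, in which an objective moves through normal cones along a straight line. The idea that random right-hand sides make edges long is due to Kelner and Spielman \cite{kelner}, and arguments with large slacks are developed in \cite{bach-book,bach}. Smoothed analyses of Markov decision processes and games \cite{christ,loff} deal with stationary strategies in discrete time. The new difficulty here is feedback: the path of the objective $h_t$ is generated by the perturbed polytope itself. Moreover, the flow can contract volume by a factor exponential in $m$, even for $T=1$. We use concavity of the flow to show that the joint density of $h_t$ and the bounds is nevertheless stable under small changes of the bounds.

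Section~\ref{s-model} describes the model and the perturbation, and Section~\ref{s-cones} collects the facts on normal cones. Section~\ref{s-dist} studies the distribution of the solution at a fixed time. The number of steps is estimated in Section~\ref{s-steps}. Section~\ref{s-alg} contains the algorithm and the two examples.

\section{Imprecise Markov chains in continuous time}\label{s-model}
\subsection{Finitely generated sets of rate matrices}
Let $\states=\{1,\dots,m\}$ with $m\geqslant2$. \emph{Gambles} are column vectors in $\RR^m$ and carry the maximum norm. Row vectors carry the $\ell_1$ norm, and the norm of a matrix is the largest norm of a row. We write $1_U$ for the indicator gamble of a set $U$ and $e_k$ for the $k$-th unit row.

Each state $k$ has a finite set $I_k$ of \emph{assessments}. These sets are disjoint and have $N$ elements in total. Assessment $j$ consists of a gamble $f_j$ with $\|f_j\|\leqslant1$ and a bound $b_j$. The possible $k$-th rows form the set
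\begin{equation}\label{eq-rows}
\qset_k(b)=\{q\colon q1_\states=0,\quad q1_{\{l\}}\geqslant0\ \ (l\neq k),\quad qf_j\geqslant b_j\ \ (j\in I_k)\}.
\end{equation}
The set $\qset(b)$ consists of all matrices with rows in these sets. We assume that it is non-empty and that $\|\qset(b)\|:=\sup_{Q\in\qset(b)}\|Q\|\leqslant1$. Put $\low Q^by=\min_{Q\in\qset(b)}Qy$. The minimum is componentwise, and a matrix attaining it is called \emph{minimizing} for $y$. We drop $b$ when it is fixed.

\subsection{The backward equation}
The operator $\low Q$ is $1$-Lipschitz. Hence the equation
\begin{equation}\label{eq-backward}
\dot h_t=\low Qh_t,\qquad h_0=h,
\end{equation}
has a unique solution $h_t=\low T_th$ for all real $t$, and $\low T_t$ is a bi-Lipschitz bijection of $\RR^m$. For $t\geqslant0$ it is the lower transition operator of the chain. Our task is to find $h_T$, where $\|h\|\leqslant1$ and $T\geqslant1$.

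\begin{definition}
The \emph{number of steps} $K$ is the least integer for which there are times $0=t_0<\dots<t_K=T$ and matrices $Q^{1},\dots,Q^{K}\in\qset$ such that $Q^{i}$ is minimizing for $h_t$ for all $t\in[t_{i-1},t_i]$.
\end{definition}
On each of these intervals the solution stays in one normal cone, and
\[
h_T=e^{(t_K-t_{K-1})Q^{K}}\cdots e^{t_1Q^{1}}h.
\]
The next facts are standard.

\begin{proposition}\label{prop-flow}
Let $t\geqslant0$.
\begin{enumerate}
\item[(i)] For every $h\in\RR^m$ there is a stochastic matrix $S$ such that $\|S^{-1}\|\leqslant e^t$, $Sh=\low T_th$, and $Sg\geqslant\low T_tg$ for all $g$. Consequently, $\low T_t$ is monotone, componentwise concave and nonexpansive, and $\|\dot h_t\|\leqslant\|h_t\|\leqslant\|h\|$.
\item[(ii)] Every $C^1$ curve $u$ satisfies $\|u(t)-\low T_tu(0)\|\leqslant\int_0^t\|\dot u-\low Qu\|\dd s$.
\end{enumerate}
\end{proposition}
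\begin{proof}
(i) Choose measurably a minimizing matrix $Q(s)$ for $h_s$. Solve $\dot S_s=Q(s)S_s$ with $S_0=I$, and take $S=S_t$. This matrix is stochastic and maps $h$ to $h_t$. Gronwall's inequality bounds its inverse. The difference $z_s=S_sg-\low T_sg$ satisfies $z_0=0$ and $\dot z_s\geqslant Q(s)z_s$, so it is non-negative. Thus $\low T_t$ is a pointwise minimum of stochastic matrices, which gives the remaining claims.

(ii) By nonexpansiveness, the increment of $s\mapsto\low T_{t-s}u(s)$ over $[s,s+\zeta]$ has norm at most $\|u(s+\zeta)-\low T_\zeta u(s)\|=\zeta\|\dot u(s)-\low Qu(s)\|+o(\zeta)$. \qed
\end{proof}

\subsection{Perturbed inputs}
Fix $0<\sigma\leqslant1$, the gambles $f_j$, and nominal bounds $\bar b$ with $\qset(\bar b)\neq\emptyset$. A \emph{perturbed input} is a pair $(h,b)$ of independent random vectors such that
\begin{itemize}
\item $h$ is uniform on a given axis-parallel cube of side $\sigma$ in $[-1,1]^m$;
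\item $b$ is uniform on $\prod_j[\bar b_j-\sigma,\bar b_j]$.
\end{itemize}
The assessments are only weakened, so they remain consistent. The unit of time is such that $\|\qset(b)\|\leqslant1$ for all these $b$. Thus $(h,b)$ is uniform on a cube $\Omega$ of dimension $n=m+N$. The sign constraints in \eqref{eq-rows} are not perturbed. We use the abbreviation
\begin{equation}\label{eq-A}
A=8m^2e^{2T}/\sigma .
\end{equation}

\section{Normal cones and their bases}\label{s-cones}
\subsection{Bases and margins}
Fix a row $k$. We write the sign constraints also in the form $qf_j\geqslant b_j$, with $f_j=1_{\{l\}}$ and $b_j=0$. The \emph{slack} of constraint $j$ at $q$ is $qf_j-b_j$.

A \emph{basis} $B$ is a set of $m-1$ constraints whose gambles, together with $1_\states$, span $\RR^m$. Let $q^B(b)$ be the row with zero sum at which these constraints have zero slack. We call $B$ \emph{feasible} if $q^B(b)\in\qset_k(b)$. For $j\in B$, the \emph{edge direction} $d^B_j$ is the row of norm $1$ that annihilates $1_\states$ and all $f_i$ with $i\in B\setminus\{j\}$, and satisfies $d^B_jf_j>0$. The \emph{margin} of a gamble $y$ is
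\[
\mu_B(y)=\min_{j\in B}d^B_jy .
\]
It is $1$-Lipschitz in $y$ and does not depend on $b$.

If $B$ is feasible, every $q\in\qset_k$ can be written as
\begin{equation}\label{eq-edges}
q=q^B+\sum_{j\in B}\lambda_jd^B_j,\qquad\lambda_j=\frac{(q-q^B)f_j}{d^B_jf_j}\geqslant0 .
\end{equation}
Hence $\mu_B(y)>0$ implies that $q^B$ is the unique minimizer of $qy$ over $\qset_k$. By linear programming duality, every $y$ has a feasible basis with $\mu_B(y)\geqslant0$; see also \cite[Corollary~1]{skulj20}.

\subsection{Small margins and large slacks}
Let $\mathcal E_k(t,\zeta)$ be the statement that row $k$ has a feasible basis $B$ with $0\leqslant\mu_B(h_t)\leqslant\zeta$. As in Kac's formula for the number of zeros, we count steps through the time spent near the boundaries of the cones.

\begin{lemma}\label{lem-count}
We have $\displaystyle K\leqslant1+\sum_{k}\liminf_{\zeta\to0}\frac1{2\zeta}\,\bigl|\{t\in[0,T]\colon\mathcal E_k(t,\zeta)\}\bigr|$.
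\end{lemma}
\begin{proof}
Let $Z_k$ be the set of times in $(0,T)$ at which the minimizer in row $k$ is not unique. A unique minimizer is locally constant, so $K\leqslant1+\sum_k\#Z_k$. Let $s\in Z_k$ and $t\in[0,T]$ with $|t-s|\leqslant\zeta$. Take a feasible $B$ with $\mu_B(h_t)\geqslant0$. If $\mu_B(h_t)>\zeta$, then $\mu_B(h_s)>0$, contradicting $s\in Z_k$. So $\mathcal E_k(t,\zeta)$ holds. For any finite subset of $Z_k$ and small $\zeta$, the intervals $[s-\zeta,s+\zeta]$ are disjoint and lie in $[0,T]$. \qed
\end{proof}

\begin{lemma}\label{lem-shift}
For every basis $B$ and $\ell>0$ there is $v^B\in\RR^N$ with $\|v^B\|\leqslant2m\ell$ and the following property. Whenever $B$ is feasible for $b$, it is feasible for $b+v^B$, and all constraints outside $B$ then have slack at least $\ell$.
\end{lemma}
\begin{proof}
Let $u=\ell\sum_l(e_l-e_k)$, summed over the states $l\neq k$ whose sign constraint is outside $B$. Put $v^B_j=uf_j$ for $j\in I_k\cap B$, put $v^B_j=uf_j-\ell$ for $j\in I_k\setminus B$, and put $v^B_j=0$ for the other rows. Then $q^B(b+v^B)=q^B(b)+u$, and every slack outside $B$ grows by exactly $\ell$. Finally, $\|u\|\leqslant2(m-1)\ell$. \qed
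\end{proof}

\section{Distribution of the solution at time $t$}\label{s-dist}
\subsection{Nearly minimizing rows}
For a compact convex set $\mathcal M$ of rows, let $\Delta(\mathcal M,y,\beta)$ be the diameter of
\[
\Bigl\{p\in\mathcal M\colon py\leqslant\min_{p'\in\mathcal M}p'y+\beta\Bigr\}.
\]
The following lemma is in the spirit of isolation lemmas for random objectives \cite{beier}. Here the objective is the image of a random gamble under the nonlinear flow.

\begin{lemma}\label{lem-iso}
Fix $\qset$ and $t\in[0,T]$, and let $h$ be uniform on an axis-parallel cube of side $\sigma$. Let $\mathcal M$ be a compact convex set of probability rows, or one of the sets $\qset_k$. Then, for all $\beta,\ell>0$,
\[
\PP\bigl(\Delta(\mathcal M,h_t,\beta)\geqslant\ell\bigr)\leqslant A\beta/\ell^2 .
\]
\end{lemma}
\begin{proof}
The set $e_k+\qset_k$ consists of probability rows, so it suffices to treat the first case. The function $G(h)=\min_{p\in\mathcal M}p\,\low T_th$ is concave, monotone and $1$-Lipschitz. For $a>0$ put
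\[
W_l(h)=2G(h)-G(h+a1_{\{l\}})-G(h-a1_{\{l\}})\geqslant0 .
\]
Along the $l$-th coordinate, $-G''$ is a non-negative measure of mass at most $1$, and $W_l$ is its convolution with $x\mapsto(a-|x|)^+$. Therefore $\EE W_l\leqslant a^2/\sigma$.

Suppose that $p,p'\in\mathcal M$ are both within $\beta$ of minimizing $h_t$, and that $\|p-p'\|\geqslant\ell$. Take $S$ from Proposition~\ref{prop-flow}. For every gamble $g$,
\[
G(h+g)\leqslant pS(h+g)\leqslant G(h)+\beta+pSg,
\]
and likewise for $p'$. Use one of these inequalities at $g=a1_{\{l\}}$ and the other at $-g$. This gives $W_l\geqslant a|(p-p')S1_{\{l\}}|-2\beta$. Since $\|(p-p')S\|\geqslant e^{-T}\ell$, we obtain
\[
\sum_lW_l\geqslant ae^{-T}\ell-2m\beta .
\]
For $a=4m\beta e^T/\ell$ the right-hand side is $2m\beta$. By Markov's inequality, the probability in question is at most $a^2/(2\beta\sigma)=A\beta/\ell^2$. \qed
\end{proof}

\subsection{The joint density}
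Fix a Borel choice $Q^b(y)$ of a minimizing matrix for $y$ in $\qset(b)$, for instance the lexicographically smallest one.

\begin{lemma}\label{lem-density}
For a perturbed input, the pair $(h_t,b)$ has the density
\begin{equation}\label{eq-density}
\rho_t(y,b)=\sigma^{-n}\,1_\Omega(\low T^b_{-t}y,b)\,\exp\Bigl(-\int_0^t\tr Q^b(\low T^b_{s-t}y)\dd s\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Fix $b$. It suffices to prove Liouville's formula
\[
\int\chi(y)\dd y=\int\chi(\low T_th)\exp\Bigl(\int_0^t\tr Q^b(\low T_sh)\dd s\Bigr)\dd h
\]
for continuous $\chi$ of compact support. The corresponding formula holds for the mollifications of the vector field $\low Q$. Their flows converge uniformly to $\low T_s$ for $s\in[0,t]$, and their divergences are uniformly bounded. Outside finitely many hyperplanes, $\low Q$ is locally linear with divergence $\tr Q^b(y)$. Since $\low T_s$ is bi-Lipschitz, $\low T_sh$ avoids these hyperplanes for almost all $(s,h)$. Dominated convergence completes the proof. \qed
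\end{proof}

\subsection{Changing the bounds with the solution held fixed}
The trace in \eqref{eq-density} is discontinuous and can be of order $m$. So $\rho_t$ may change by an exponential factor over a tiny distance. We show that this does not happen near most inputs. Given $0<\delta<1$, put
\begin{equation}\label{eq-par}
\gamma=\frac{\delta}{6n},\qquad\beta=\frac{\gamma}{2m^2T^2A},\qquad\theta=\frac{\beta}{2e^T},\qquad\eta=\frac{\theta\gamma\sigma}{4}.
\end{equation}
Note that $\beta\leqslant\gamma\sigma$ and $mT\theta\leqslant1$. Write $\Delta_k(s)=\Delta(\qset_k(b),h_s,\beta)$. We call $(h,b)\in\Omega$ \emph{regular} if
\begin{enumerate}
\item[(a)] each coordinate is at least $\gamma\sigma$ away from both ends of its interval, and
\item[(b)] $\int_0^T\sum_k\Delta_k(s)\dd s\leqslant1$.
\end{enumerate}

\begin{lemma}\label{lem-regular}
A perturbed input is regular with probability at least $1-2\delta/3$.
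\end{lemma}
\begin{proof}
Condition (a) fails with probability at most $2n\gamma=\delta/3$. Let $\ell_0=1/(2mT)$. Apply Lemma~\ref{lem-iso} conditionally on $b$ and integrate over $\ell\geqslant\ell_0$. This gives $\EE(\Delta_k(s)-\ell_0)^+\leqslant A\beta/\ell_0$. If (b) fails, then $\int_0^T\sum_k(\Delta_k(s)-\ell_0)^+\dd s>1/2$. By Markov's inequality, this has probability at most $4m^2T^2A\beta=2\gamma\leqslant\delta/3$. \qed
\end{proof}

\begin{proposition}\label{prop-compare}
Let $(h,b)$ be regular, $t\in[0,T]$ and $\|b'-b\|\leqslant\eta$. Then, with $h_t=\low T^b_th$,
\[
\rho_t(h_t,b)\leqslant e\,\rho_t(h_t,b').
\]
\end{proposition}
\begin{proof}
We first compare the sets of rows. By (a), all coordinates of $\bar b-b$ and $\bar b-b'$ lie in $[\gamma\sigma/2,\sigma]$. Fix $q^0\in\qset_k(\bar b)$. For $q'\in\qset_k(b')$, the row $\tilde q=(1-\theta/2)q'+(\theta/2)q^0$ satisfies
\[
\tilde qf_j\geqslant b'_j+\theta\gamma\sigma/4\geqslant b_j\qquad(j\in I_k).
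\]
So $\tilde q\in\qset_k(b)$, and $\|\tilde q-q'\|\leqslant\theta$. The roles of $b$ and $b'$ can be exchanged. Hence the two sets have Hausdorff distance at most $\theta$, and $\|\low Q^by-\low Q^{b'}y\|\leqslant\theta\|y\|$.

Next, run the equation for $b'$ backwards from $h_t$, putting $h'_s=\low T^{b'}_{s-t}h_t$. We have $\|\dot h'_s-\dot h_s\|\leqslant\theta+\|h'_s-h_s\|$. Gronwall's inequality gives
\[
\|h'_s-h_s\|\leqslant\theta(e^T-1)\leqslant\beta/2\qquad(0\leqslant s\leqslant t).
\]
By (a), it follows that $(h'_0,b')\in\Omega$.

It remains to compare the traces. Let $q$ and $q'$ be the $k$-th rows of $Q^b(h_s)$ and $Q^{b'}(h'_s)$, and form $\tilde q$ as above. Then
\[
\tilde qh_s\leqslant q'h_s+\theta\leqslant[\low Q^{b'}h_s]_k+2\theta(e^T-1)+\theta\leqslant[\low Q^bh_s]_k+\beta .
\]
Therefore $\|q-q'\|\leqslant\Delta_k(s)+\theta$. Since $q-q'$ has zero sum, each of its entries is at most half its norm in absolute value. By (b), the two exponents in \eqref{eq-density} differ by at most $(1+mT\theta)/2\leqslant1$. \qed
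\end{proof}

\section{Estimation of the number of steps}\label{s-steps}
\subsection{General assessments}
\begin{theorem}\label{thm-main}
There is an absolute constant $C$ such that, for every perturbed input and every $0<\delta<1$,
\[
\PP\Bigl(K\leqslant C\,\frac{n^2m^8T^3e^{5T}}{\sigma^3\delta^3}\Bigr)\geqslant1-\delta .
\]
\end{theorem}
\begin{proof}
Put $\ell=\eta/(2m)$, and fix $k$, $t$ and $\zeta$. For a basis $B$ of row $k$, let $U_B$ be the set of pairs $(y,b)$ such that
\begin{itemize}
\item $y=\low T^b_th$ for a regular input $(h,b)$;
\item $B$ is feasible for $b$, and $0<\mu_B(y)\leqslant\zeta$.
\end{itemize}
Let $U'_B=U_B+(0,v^B)$, with $v^B$ from Lemma~\ref{lem-shift}. The event $\mu_B(h_t)=0$ has probability zero, because $h_t$ has a density. So Proposition~\ref{prop-compare} gives
\begin{equation}\label{eq-sum}
\PP\bigl(\text{regular and }\mathcal E_k(t,\zeta)\bigr)\leqslant\sum_B\int_{U_B}\rho_t\leqslant e\sum_B\int_{U'_B}\rho_t .
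\end{equation}

Consider $(y,b')\in U'_B$. The row $q=q^B(b')$ is the unique minimizer for $y$ in $\qset_k(b')$, and $B$ is exactly the set of constraints with zero slack at $q$. Thus $(y,b')$ determines $B$, and the sets $U'_B$ are pairwise disjoint.

Choose $j\in B$ with $d^B_jy\leqslant\zeta$. The slacks outside $B$ are at least $\ell$, so $q+\ell d^B_j\in\qset_k(b')$. This row is within $\ell\zeta$ of minimizing $y$. Hence $\Delta(\qset_k(b'),y,\ell\zeta)\geqslant\ell$ throughout $U'_B$. By disjointness and Lemma~\ref{lem-iso}, the right-hand side of \eqref{eq-sum} is at most
\[
e\,\PP\bigl(\Delta(\qset_k(b),h_t,\ell\zeta)\geqslant\ell\bigr)\leqslant eA\zeta/\ell .
\]

Lemma~\ref{lem-count}, Fatou's lemma and Fubini's theorem now give
\[
\EE\bigl[(K-1)1_{\text{regular}}\bigr]\leqslant\frac{emTA}{2\ell}=\frac{16e\,m^4T^3e^TA^2}{\gamma^2\sigma}.
\]
The probability that the input is regular and $K-1$ exceeds $3/\delta$ times this bound is at most $\delta/3$. Add the exceptional probability from Lemma~\ref{lem-regular}, and substitute \eqref{eq-A} and \eqref{eq-par}. \qed
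\end{proof}

For $T=O(\log n)$, this is polynomial smoothed complexity in the sense of Beier and V\"ocking \cite{beier}. The factor $e^{5T}$ appears because the flow gradually forgets the perturbation of the gamble. Long horizons cause no difficulty if new gambles enter at bounded intervals.

For example, let $0=t_0<\dots<t_J$ have gaps at most $\tau$, where $\tau\geqslant1$. The lower expectation of the time average $\frac1J\sum_{i=1}^Jg_i(X_{t_i})$ of the process $X$ is $\low T_{t_1}u_1$, where $u_J=g_J/J$ and $u_i=g_i/J+\low T_{t_{i+1}-t_i}u_{i+1}$; see \cite{krak}.

\begin{corollary}
Let $b,g_1,\dots,g_J$ be perturbed independently as in Section~\ref{s-model}. With probability at least $1-\delta$, the total number of steps in this recursion is polynomial in $n$, $J$, $e^\tau$, $1/\sigma$ and $1/\delta$.
\end{corollary}
\begin{proof}
Fix $i$. Divide the range of $b$ into cubes of side $\sigma/J$. Condition on the cube containing $b$ and on $g_{i+1},\dots,g_J$. Given $b$, the gamble $u_i$ is uniform on a cube of side $\sigma/J$ in $[-1,1]^m$. We repeat the proof of Theorem~\ref{thm-main} with $\tau$, $\sigma/J$ and $\delta/J$ in place of $T$, $\sigma$ and $\delta$.

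The only difference is that the cube of $u_i$ depends on $b$. This does not affect Lemmas~\ref{lem-iso}--\ref{lem-regular}. By Proposition~\ref{prop-flow}, changing the sets of rows by $\theta'$ in Hausdorff distance moves the cube by at most $J\tau\theta'$. Use $\theta'=\theta/(J\tau)$ in place of $\theta$, and reduce $\eta$ accordingly. In Proposition~\ref{prop-compare}, the initial point and the cube then each move by at most $\beta/2$, so the point stays in the cube. The bound grows by the factor $J\tau$. A union bound over $i$ finishes the proof. \qed
\end{proof}

\subsection{Models with few edge directions}
We say that $\qset$ has $H$ \emph{edge directions} if every edge of every $\qset_k$ is parallel to one of $H$ rows. For a model given by a lower and an upper rate matrix, the edges are parallel to rows $e_l-e_{l'}$, so $H<m^2$. For a decision process with $V$ state--action pairs, $H\leqslant V^2$. In this subsection the model is fixed and only the gamble is random.

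\begin{theorem}\label{thm-few}
Let $\qset$ have $H$ edge directions, and let $h$ be uniform on an axis-parallel cube of side $\sigma$ in $[-1,1]^m$. Put $M=m+H$ and $D=T+\log(M/\sigma)$. Then, for an absolute constant $C$,
\[
\EE K\leqslant1+\frac{4Hm^2Te^{2T}}{\sigma}\qquad\text{and}\qquad\EE K\leqslant\exp\bigl(C\sqrt{D\log(MD)}\bigr).
\]
\end{theorem}
\begin{proof}
Normalize the edge directions $w$ to norm $1$. A minimizer can be non-unique only at a zero of one of the $C^1$ functions $y(t)=wh_t$. So it suffices to count their zeros in $(0,T)$. Fix $w$ and $\kappa>0$. Call a zero \emph{flat} if $|\dot y|\leqslant\kappa$ there, and \emph{steep} otherwise.

Write $w=(p-p')/2$ with probability rows $p,p'$. Lemma~\ref{lem-iso} for the segment $[p,p']$, with $\beta=2\zeta$ and $\ell=2$, gives $\PP(|y(t)|\leqslant\zeta)\leqslant A\zeta/2$. For small $\zeta$, each flat zero is the centre of an interval of length $\zeta/\kappa$ on which $|y|\leqslant\zeta$. By Fatou's lemma, the expected number of flat zeros is at most $\kappa AT/2$. For $\kappa=1$ all zeros are flat, which proves the first bound.

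Now take $\kappa=1/(AT)$. We count steep zeros with the piecewise polynomial Picard iterates used in \cite{fearnley}. Let $r\geqslant1$ and $\tau=(\kappa/3)^{1/r}$. Divide $[0,T]$ into at most $2T/\tau$ intervals of length at most $\tau$. On the interval starting at $s$, put
\[
u_0(t)=h_s,\qquad u_{i+1}(t)=h_s+\int_s^t\low Qu_i(t')\dd t' .
\]
By induction, $\|u_i(t)-h_t\|\leqslant\tau^{i+1}$. Hence $z=w\low Qu_r$ satisfies $|z-\dot y|\leqslant\kappa/3$.

The minimizing vertices for a gamble are determined by the signs of its products with the edge directions. So an interval on which $u_i$ is a polynomial of degree at most $i$ splits into at most $1+iH$ intervals on which $\low Qu_i$ is such a polynomial. Thus $z$ has at most $(1+rH)^r$ polynomial pieces, each of degree at most $r$.

On each piece, the set $\{|z|>\kappa/2\}$ has at most $2r+1$ components. On each component $y$ is strictly monotone, and every steep zero lies in one of them. Consequently,
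\[
\EE K\leqslant1+H\Bigl(\tfrac12+2T(3AT)^{1/r}(2r+1)(1+rH)^r\Bigr).
\]
We have $\log(3AT)=O(D)$ and $\log(MD)\leqslant2D$. Taking $r=\lceil\sqrt{D/\log(MD)}\,\rceil$ gives the second bound. \qed
\end{proof}

\section{Algorithm and examples}\label{s-alg}
The number $K$ refers to the exact solution, and a numerical trajectory may meet other cones. We therefore modify the method of \cite{skulj20} so that every shortened step passes a change of cone of the exact solution. We count arithmetic operations and comparisons on real numbers, together with linear programs over the sets $\qset_k$, each of which returns an optimal vertex.

\subsection{Parts of the algorithm}
For a feasible basis $B$, let $\omega_B\leqslant1$ be the least of the slacks outside $B$ and of the numbers $d^B_jf_j$ with $j\in B$. Let $\omega$ be the minimum of $\omega_B$ over all rows and feasible bases. We assume $\omega>0$, so that every vertex has a unique basis. The algorithm does not need to know $\omega$. We have $q^B+\omega_Bd^B_j\in\qset_k$, and the coefficients in \eqref{eq-edges} are at most $2/\omega_B$. Writing $x^-=\max\{-x,0\}$, we get
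\begin{equation}\label{eq-residual}
\omega_B\,\mu_B(y)^-\leqslant q^By-[\low Qy]_k\leqslant\frac{2m}{\omega_B}\,\mu_B(y)^- .
\end{equation}

\subsubsection{Inputs and state.}
The inputs are the assessments, $h$, $T$ and $0<\varepsilon<1$. The algorithm has a precision parameter $p$, initially $\lceil\log_2(1/\varepsilon)\rceil$. It maintains a time $t$, a gamble $g$ and a number $E\in[2^{-p},\varepsilon]$ such that $\|g-h_t\|\leqslant E$. It starts with $t=0$, $g=h$ and $E=2^{-p}$.

\subsubsection{Minimizing matrix.}
Let a trial length $0<\tau\leqslant1/5$ be given. Start with any matrix $Q^0$ whose rows are vertices. Let $u^i(s)$ be the Taylor polynomial of degree $p$ of $e^{sQ^i}g$. Its error on $[0,\tau]$ is at most $E$. Let $Q^{i+1}$ be a minimizing matrix, with vertex rows, for the gamble $\int_0^\tau u^i(s)\dd s$. Stop at $Q=Q^p$ and $u=u^p$.

\subsubsection{Checking the normal cones.}
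Let $w\geqslant\omega$ be the least value of $\omega_B$ over the bases of the rows of $Q$, and put $L=7(p+1)^2/w$. \emph{Accept} $\tau$ if
\[
d^B_ju(s)>-LE/\tau\qquad(0\leqslant s\leqslant\tau)
\]
for all edge directions of these bases. These are $m(m-1)$ positivity tests for polynomials of degree at most $p$, and Sturm sequences decide them in polynomially many operations. The length $0$ counts as accepted, with $u(0)=g$ and $w=1$.

\subsubsection{Iterative step.}
Try $\tau=\min\{1/5,T-t\}$. If it is accepted, put $\tau'=\tau$. Otherwise, find by bisection an accepted $\tau$ and a rejected $\tau'$ with $\tau<\tau'\leqslant\tau+E$. This does not require acceptance to be monotone in $\tau$. With $u$ and $w$ taken from the accepted trial, set
\[
t\leftarrow t+\tau',\qquad g\leftarrow u(\tau),\qquad E\leftarrow31m(p+1)^2w^{-2}E .
\]
If $E>\varepsilon$, double $p$ and restart. Otherwise, return $g$ if $t=T$, and repeat the step if $t<T$.

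\subsection{Correctness and cost}
\begin{lemma}\label{lem-accept}
Suppose that $\|g-h_t\|\leqslant E$ and that one matrix $Q^*$ is minimizing for the exact solution throughout $[t,t+\tau]$. Then $\tau$ is accepted.
\end{lemma}
\begin{proof}
Put $y(s)=h_{t+s}=e^{sQ^*}h_t$ and $F_i=\|(Q^i-Q^*)\int_0^\tau y\|$. The curve $z(s)=e^{sQ^i}g-y(s)$ satisfies
\[
z(s)=z(0)+\int_0^sQ^iz+(Q^i-Q^*)\int_0^sy .
\]
Since $(Q^i-Q^*)y\geqslant0$ on $[0,\tau]$, the last term has norm at most $F_i$. Therefore $\sup\|u^i-y\|\leqslant\frac54(E+F_i)+E$. The choice of $Q^{i+1}$ gives
\[
0\leqslant(Q^{i+1}-Q^*)\int_0^\tau y\leqslant(Q^{i+1}-Q^*)\int_0^\tau(y-u^i).
\]
Hence $F_{i+1}\leqslant2\tau\sup\|u^i-y\|\leqslant\frac12F_i+\frac9{10}E$. As $F_0\leqslant1$, we get $F_p\leqslant3E$ and $\sup\|u-y\|\leqslant6E$.

Each component of $(Q-Q^*)y$ is non-negative and has integral at most $3E$. By Taylor expansion of $y$, it is also within $2E$ of a polynomial $P$ of degree at most $p$. Expansion in Legendre polynomials gives the classical inequality $\sup|P|\leqslant(p+1)^2\tau^{-1}\int_0^\tau|P|$. It follows that $\|(Q-Q^*)y(s)\|\leqslant5(p+1)^2E/\tau$. By the left inequality in \eqref{eq-residual},
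\[
d^B_ju(s)\geqslant-\frac{5(p+1)^2E}{w\tau}-6E>-\frac{LE}{\tau},
\]
as required. \qed
\end{proof}

\begin{theorem}\label{thm-alg}
If $\omega>0$, the algorithm returns $g$ with $\|g-h_T\|\leqslant\varepsilon$, at a cost polynomial in $n$, $K$, $T$, $\log(1/\omega)$ and $\log(1/\varepsilon)$.

For a perturbed input, $\omega>0$ almost surely. With probability at least $1-\delta$, and for all $\varepsilon$ simultaneously, the cost is polynomial in $n$, $e^T$, $1/\sigma$, $1/\delta$ and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
If $\tau>0$ is accepted, the margins of $e^{sQ}g$ are at least $-2LE/\tau$ on $[0,\tau]$. The right inequality in \eqref{eq-residual} and Proposition~\ref{prop-flow}(ii) give $\|e^{\tau Q}g-\low T_\tau g\|\leqslant4mLE/w$. The initial error, the Taylor error and the passage from $\tau$ to $\tau'$ each add at most $E$. So the iterative step preserves $\|g-h_t\|\leqslant E$. This is also clear when $\tau=0$.

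Fix a partition of $[0,T]$ as in the definition of $K$. By Lemma~\ref{lem-accept}, if $\tau'$ is rejected, then $(t,t+\tau')$ contains a point of the partition. Hence there are at most $K+5T$ iterative steps for each value of $p$. Each has $O(p)$ trials, and each trial has cost polynomial in $n$ and $p$. No restart occurs once
\[
2^{-p}\bigl(31m(p+1)^2\omega^{-2}\bigr)^{K+5T}\leqslant\varepsilon .
\]
This proves the first statement.

For the second, it remains to bound $\omega$. Fix a basis $B$ of row $k$ and a constraint $j\notin B$. The slack of $j$ at $q^B(b)$ is affine in $b$. If $j$ is an assessment, then $b_j$ has coefficient $-1$. If $f_j=1_{\{l\}}$ is a sign constraint, write $1_{\{l\}}=\alpha_01_\states+\sum_{i\in B}\alpha_if_i$. Comparing the values at $l$ and $k$ gives
\[
1=\sum_{i\in B\cap I_k}\alpha_i\bigl(f_i(l)-f_i(k)\bigr),
\]
so some random bound $b_i$ has a coefficient with $|\alpha_i|\geqslant1/(2m)$. In both cases the slack lies in $[0,\zeta]$ with probability at most $2m\zeta/\sigma$.

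There are at most $mn2^n$ triples $(k,B,j)$. Thus, except with probability $2m^2n2^n\zeta/\sigma$, all slacks outside feasible bases exceed $\zeta$. In that case the edge in direction $d^B_j$ has length in $(0,2]$ and ends at a vertex where $j$ has slack greater than $\zeta$. So $d^B_jf_j\geqslant\zeta/2$, and $\omega\geqslant\zeta/2$. Therefore $\omega>0$ almost surely, and $\log(1/\omega)=O(n+\log(1/(\sigma\delta)))$ with probability $1-\delta/2$. Apply Theorem~\ref{thm-main} with $\delta/2$. \qed
\end{proof}

\subsection{Examples}
\subsubsection{Example 1.}
We first show that Theorem~\ref{thm-main} must be exponential in $T$. One row is a Klee--Minty cube \cite{klee}. Such cubes have exponentially long parametric paths when the coefficients of the objective decrease geometrically \cite{gartner}. Noise in the gamble destroys these coefficients, but we let the chain produce them again.

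\begin{theorem}\label{thm-lower1}
For every sufficiently large integer $r$ there is a perturbed input with $m=r+2$, $N\leqslant m^2$, $\sigma=r^{-3}/2$ and $T=40r$ such that $K>2^{r-1}$ for every $(h,b)\in\Omega$.
\end{theorem}
\begin{proof}
Name the states $0,1,\dots,r,*$. Put $\alpha=r^{-3}$, $\nu_l=(2r-l)/(8r)$ and $\nu_*=(r+1)/(8r)$. In row $l$, for $1\leqslant l\leqslant r$, the nominal assessments bound the rate to $0$ from above by $\nu_l$, and the rates to the other states by $0$. In row $0$ all rates are bounded from above by $0$. In row $*$, the rates $x_0,\dots,x_r$ satisfy
\begin{gather*}
x_0+x_1+\dots+x_{r-1}\leqslant\nu_*,\qquad x_1\leqslant3\alpha,\\
2\alpha-x_{l-1}/4\leqslant x_l\leqslant3\alpha+x_{l-1}/4\qquad(2\leqslant l\leqslant r).
\end{gather*}
Weaken each assessment by at most $\sigma=\alpha/2$. By induction, $x_l\leqslant5\alpha$ for $l\geqslant1$. The interval for each $x_l$ with $l\geqslant2$ is non-empty and has a positive left end. For large $r$, the condition $x_0\geqslant0$ does not restrict $x_1,\dots,x_r$, and $\|\qset\|\leqslant1$.

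Centre the cube of $h$ at the values $-1/2$ for state $0$, $-1/2+e^{-4}$ for states $1,\dots,r$, and $1/2$ for state $*$. We have $h_t\geqslant\min h=h(0)$, and the zero row belongs to $\qset_0$. So $h_t(0)$ is constant. Put $c_l(t)=h_t(l)-h_t(0)\geqslant0$. For $1\leqslant l\leqslant r$ we have $\nu_lc_l\leqslant-\dot c_l\leqslant(\nu_l+m\sigma)c_l$, and therefore
\[
c_l(t)=(1+O(1/r))\,e^{-4-\nu_lt}\qquad(0\leqslant t\leqslant T).
\]
Since $\dot c_*\geqslant-c_*/2$, we have $c_*>0$, so every minimizer in row $*$ makes $x_0$ as large as possible. Hence, for a constant $\nu'\in[\nu_*,\nu_*+\sigma]$,
\begin{equation}\label{eq-km}
\dot c_*=-\nu'c_*+\min_x\Bigl(\sum_{l=1}^{r-1}x_lc_l+x_r(c_r-c_*)\Bigr).
\end{equation}
On $[0,T]$ we have $e^{\nu_*t}c_l=O(1)$ for $1\leqslant l\leqslant r$. So $z=e^{\nu_*t}c_*$ satisfies $\dot z=O(\alpha)z+O(r\alpha)$, which gives $c_*(t)=(1+O(1/r))e^{-\nu_*t}$.

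Minimize in \eqref{eq-km} over $x_r$, then over $x_{r-1}$, and so on. When $x_l$ is reached, its coefficient is $y_l$, where
\[
y_r=c_r-c_*,\qquad y_{l-1}=c_{l-1}-|y_l|/4 .
\]
Thus every minimizer has $x_1=0$ if $y_1>0$, and $x_1\geqslant3\alpha$ if $y_1<0$.

A \emph{sweep} of $y_l$ is a time interval with $y_l\leqslant-c_l/2$ at one end and $y_l\geqslant c_l/2$ at the other. The ratio $c_*/c_r$ is close to $e$ at time $24r$ and close to $1/e$ at time $40r$. So $[24r,40r]$ is a sweep of $y_r$. On this interval $c_l\geqslant12c_{l-1}$ for $2\leqslant l\leqslant r$, because $e^3>12$. At both ends of a sweep of $y_l$ we therefore have $y_{l-1}\leqslant-c_{l-1}/2$. At a zero of $y_l$ inside the sweep, $y_{l-1}=c_{l-1}$. So each sweep of $y_l$ splits into two sweeps of $y_{l-1}$.

We obtain $2^{r-1}$ sweeps of $y_1$ with disjoint interiors. No matrix is minimizing at both ends of any of them, which proves the claim. \qed
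\end{proof}

Suppose that $T/\log n\to\infty$. Taking $r=\lfloor\min\{T/40,\sqrt n/2\}\rfloor$ gives inputs of size at most $n$, with $\sigma\geqslant n^{-2}$, for which $K$ is superpolynomial in $n$. So the range $T=O(\log n)$ cannot be extended. Moreover, one of the $40r$ unit intervals in the example needs at least $2^{r-1}/(40r)$ steps. Starting there shows that, without perturbation, $K$ can be exponential in $m$ already for $T=1$.

\subsubsection{Example 2.}
The cube in Example~1 has exponentially many edge directions. To match Theorem~\ref{thm-few}, we build a cascade in which each level multiplies the number of oscillations. Composing sawtooth functions for this purpose is familiar from neural networks \cite{telgarsky}, and linear systems are embedded in decision processes in \cite{majumdar}. Here each level must also pass through an integration with bounded rates.

\begin{theorem}\label{thm-lower2}
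There are constants $c,C>0$ with the following property. Let $M\geqslant2$, $T\geqslant3$ and $\sigma\leqslant1/2$, and suppose that $D=T+\log(M/\sigma)$ satisfies $C\log M\leqslant D\leqslant M$. Then there are a model with $m+H\leqslant M$ and a cube of side $\sigma$ in $[-1,1]^m$ such that $K\geqslant\exp(c\sqrt{D\log M})$ for every $h$ in the cube.
\end{theorem}
\begin{proof}
Let $r,R\geqslant2$ be integers, to be chosen at the end.

\emph{The chain.} There are two absorbing states $\top,\bot$, and states $(j,\pm)$ for $0\leqslant j\leqslant r$. Choose the intervals for $h$ inside $[1/2,1]$ at $\top$ and $(0,+)$, inside $[-1,-1/2]$ at $\bot$ and $(0,-)$, and equal to $[0,\sigma]$ elsewhere. Use the time variable $s=t/2$, and put
\[
x_j=\frac{h_t(j,+)-h_t(j,-)}{h(\top)-h(\bot)} .
\]
Initially $x_0\in[1/2,2]$, and $|x_j|\leqslant\sigma$ for $j\geqslant1$.

Let $\lambda=3/T$. State $(0,+)$ jumps to $\bot$ and state $(0,-)$ jumps to $\top$, both at rate $\lambda/2$. Then $x_0'=-\lambda(x_0+1)$. It follows that $x_0>1/6$ for $s\leqslant s_0:=T/12$, and that $x_0<0$ at the final time $s=T/2$.

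States $(j+1,\pm)$ are left at rate $1/2$. They jump to $(j,+),(j,-),\top,\bot$ with probabilities $\frac14+a$, $\frac14-a$, $\frac14+a'$, $\frac14-a'$, where $(a,a')$ ranges over a polygon $P_j^\pm\subseteq[-\frac14,\frac14]^2$. Then
\[
x_{j+1}'=-x_{j+1}+\varphi_j(x_j),\qquad\varphi_j(x)=\min_{P_j^+}(ax+a')-\min_{P_j^-}(ax+a').
\]
We can realize any function $\varphi_j(x)=\sum_{i=1}^{p}\alpha_i(x-\xi_i)^+$ with $\xi_i\in[0,1]$ and $\sum|\alpha_i|\leqslant1/4$. Indeed, separating the terms by the sign of $\alpha_i$ gives two polygons with at most $p+1$ vertices each. Such a function satisfies $|\varphi_j(x)|\leqslant|x|/4$.

\emph{The functions $\varphi_j$.} Consider a trapezoidal pulse of height $16$, with two ramps of length $1/16$ and a plateau of length $1/8$. Its area is $3$, and each ramp has area $1/2$. Let $\psi$ be the $1$-periodic function with $\psi(0)=0$ whose derivative consists of four such pulses, with signs $+,-,-,+$. Then $\psi$ runs through the values $0,3,0,-3,0$, and $|\psi'|=16$ wherever $1/2\leqslant|\psi|\leqslant5/2$. Define the $C^1$ function $\Psi$ by $\Psi(z)=\psi(R(z-1))$ on $[1,2]$ and $\Psi=0$ elsewhere. Put
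\[
v_j=140R(16R)^j,\qquad a_j=\frac{\lambda}{v_0}R^{-C_1rj},\qquad\varphi_j(x)=a_{j+1}v_j\Psi'(x/a_j).
\]
The function $\Psi'$ has $O(R)$ breakpoints, at which its slope changes by $O(R^2)$. So, for a large absolute constant $C_1$, each $\varphi_j$ has the admissible form with $p=O(R)$. Thus $m+H=O(rR)$. The variables $z_j=x_j/a_j$ satisfy
\begin{equation}\label{eq-cascade}
z_0'=-\lambda z_0-v_0,\qquad z_{j+1}'=-z_{j+1}+v_j\Psi'(z_j).
\end{equation}

\emph{Decay of the noise.} For $s\leqslant s_0$ we have $z_0>2$, so $\varphi_0(x_0)=0$. Since $|\varphi_j(x)|\leqslant|x|/4$, it follows that $\max_{j\geqslant1}|x_j(s_0)|\leqslant\sigma e^{-s_0/2}$. Assume that
\begin{equation}\label{eq-condition}
\sigma e^{-T/24}\leqslant a_r/4 .
\end{equation}
Then $|z_j(s_0)|\leqslant1/4$ for all $j\geqslant1$.

\emph{The oscillations.} Let $U_j$ be the set of $s\in[s_0,T/2]$ with $z_j(s)\in[1,2]$. The set $U_0$ is an interval of length at most $1/v_0$ and contains neither $s_0$ nor $T/2$. We claim that
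\[
U_j\subseteq U_0,\qquad\bigl||z_j'|-v_j\bigr|\leqslant2\ \text{ on }U_j,
\]
and that $U_j$ has at least $(2R)^j$ components. This holds for $j=0$.

Suppose that it holds for some $j<r$. On each component of $U_j$, the variable $z_j$ crosses $[1,2]$ monotonically. Put $y=z_{j+1}-\operatorname{sign}(z_j')\Psi(z_j)$, which is continuous and equals $z_{j+1}$ outside $U_j$. By \eqref{eq-cascade}, $y'=-y$ outside $U_j$, while on $U_j$
\[
|y'+y|\leqslant|\Psi(z_j)|+|\Psi'(z_j)|\,\bigl|v_j-|z_j'|\bigr|\leqslant35R .
\]
Therefore $|y|\leqslant1/4+35R/v_0=1/2$ throughout $[s_0,T/2]$. On $U_{j+1}$ we thus have $1/2\leqslant|\Psi(z_j)|\leqslant5/2$. This implies $U_{j+1}\subseteq U_j$, and $z_{j+1}'=-z_{j+1}\pm v_{j+1}$ on $U_{j+1}$. Finally, on each component of $U_j$, the variable $z_{j+1}$ goes $R$ times from at most $1/2$ to at least $5/2$ and back. This proves the claim for $j+1$.

The function $\varphi_{r-1}$ is not affine on $[a_{r-1},2a_{r-1}]$. So no matrix is minimizing on a whole component of $U_{r-1}$, and $K\geqslant(2R)^{r-1}$.

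\emph{The parameters.} Take $R=\lfloor\sqrt M\rfloor$ and $r=\lfloor c_1\sqrt{D/\log M}\rfloor$. Choose $c_1$ small and then $C$ large. Then $r,R\geqslant2$ and $m+H\leqslant M$. Moreover, $\log(1/a_r)\leqslant\log T+O(r^2\log R)$ and $T+\log(1/\sigma)\geqslant D/2$, so \eqref{eq-condition} holds. The bound $K\geqslant(2R)^{r-1}$ now gives the theorem. \qed
\end{proof}

\section{Concluding remarks}
In every cube of inputs of inverse polynomial side, most imprecise chains are solved exactly by polynomially many matrix exponentials, provided that the normalized horizon is at most logarithmic in the size of the model. In this range, the cost of a certified answer is polynomial in the number of digits requested. This gives a rigorous form to the observation that motivated the normal cone method. Example~1 shows that the observation can fail on every longer scale of horizons.

We have not tried to optimize the exponents, and two questions remain open. Theorem~\ref{thm-main} is a tail bound, and we do not know whether the expectation of $K$ is also polynomial for general assessments. In Example~1 the gambles $f_j$ of the assessments are kept exact. Theorem~\ref{thm-main} still applies, by conditioning, if they are perturbed as well within our standing assumptions. We do not know whether the dependence on $T$ then becomes polynomial.

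\end{document}
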